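\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\DontPrintSemicolon

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lang}{\mathrm{L}}
\newcommand{\Dep}{\mathit{Dep}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\OBDDC}[1]{\textup{OBDD}$[\wedge_{#1}]$}
\newcommand{\ROBDDC}[1]{\textup{ROBDD}$[\wedge_{\widehat{#1}}]$}
\newcommand{\Convert}{\textup{\textsc{Convert}}}

\title{Simplifying the Hierarchy Proof for Ordered Binary\\ Decision Diagrams with Conjunctive Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

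\begin{abstract}
Lai, Liu and Yin showed that, over a fixed variable order, the languages \ROBDDC{i} ($0\le i\le\infty$) are canonical and become strictly more succinct as $i$ grows. They also showed that no operation on the represented functions becomes less rapid, and that seven standard transformations become strictly more rapid when each new output vertex costs a step. This paper gives a simpler, self-contained proof of all these statements. It has three ingredients: a) an injection showing that an \ROBDDC{i} has the fewest decision vertices among the equivalent \OBDDC{i}s, which removes all algorithms from the succinctness proof; b) one subset construction on prime factors, which translates between any two levels in either direction; and c) one family of disjoint clauses, which gives every separation.
\end{abstract}

\section{Introduction}

Knowledge compilation compares representations of Boolean functions by their size and by the cost of operating on them \citep{DM02}. The Reduced Ordered Binary Decision Diagram (ROBDD) is canonical and easy to operate on \citep{Bryant86}, but it can be exponentially large for a conjunction of independent constraints whose variables are interleaved in the order.

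\citet{LLY14} addressed this weakness by admitting conjunctions of variable-disjoint parts, all but one of which have at most $i$ variables. Decomposing as finely as this bound permits gives the language \ROBDDC{i}, which we abbreviate to $\Lang_i$. Their main theorem (Propositions 3--5 of their paper) states that, for a fixed variable order and $0\le i,j\le\infty$:
\begin{enumerate}
\item[(a)] every Boolean function has exactly one representation in $\Lang_i$;
\item[(b)] $\Lang_j$ is at least as succinct as $\Lang_i$ iff $i\le j$;
\item[(c)] if $i\le j$, every operation is at least as rapid on $\Lang_j$ as on $\Lang_i$. If $i<j$, the converse fails for conditioning, for forgetting one or many variables, and for conjoining or disjoining two or many functions.
\end{enumerate}
In (c), as in their argument, operations respect logical equivalence, and an algorithm pays for each new vertex of its output.

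The original proof is built on two algorithms. \textsc{Decompose} moves up the hierarchy with four subroutines, three of which extract factors from a decision vertex and must decide, case by case, whether the bound allows the extraction. \textsc{ConvertDown} moves down by repeated conditioning, and each conditioning calls \textsc{Decompose} again. Strictness in (c) takes three examples and four reductions between operations.

We avoid maintaining the bound while rewriting a diagram. The canonical diagram is described by a top-down rule on functions, which gives (a) (Proposition~\ref{prop:canon}). Its decision vertices inject into those of any equivalent \OBDDC{i}, which gives the simulation in (b) (Proposition~\ref{prop:succ}). For (c) we first compute prime factors, a task in which the bound plays no part, and then run the top-down rule on sets of these factors (Proposition~\ref{prop:rapid}). One pair of CNF formulas serves all seven transformations. The proofs use no outside result.

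\section{Basic Concepts}

The order $x_1\prec x_2\prec\cdots$ is fixed throughout. A \emph{function} is a Boolean function $f$ that depends on a finite set $\Dep(f)$ of variables, called its variables. The constants are $0$ and $1$. We write $f|_\omega$ for $f$ conditioned on a partial assignment $\omega$, and $f_0\diamond_x f_1$ for $(\neg x\wedge f_0)\vee(x\wedge f_1)$.

\begin{definition}[decomposition]\label{def:dec}
A \emph{$\wedge$-decomposition} of $f\ne0$ is a set of non-constant functions on pairwise disjoint sets of variables whose conjunction is $f$. It is a \emph{$\wedge_i$-decomposition} if at most one member has more than $i$ variables. A non-constant $f$ is \emph{prime} if $\{f\}$ is its only $\wedge$-decomposition.
\end{definition}

Conditioning $f$ on models of all members but one leaves that member. Hence a decomposition partitions $\Dep(f)$, and \emph{finer} refers to refinement of these partitions. The following fact is classical \citep{Parikh99}.

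\begin{proposition}\label{prop:prime}
Every $f\neq0$ has exactly one $\wedge$-decomposition $P(f)$ into primes.
\end{proposition}

\begin{proof}
For existence, split as long as possible, with $P(1)=\emptyset$. Let $P$ and $Q$ be two such decompositions, and let $p\in P$. Let $\omega$ fix the variables outside $\Dep(p)$ according to a model of $f$. Then $p=\bigwedge_{q\in Q}q|_\omega$, so primality gives $p=q|_\omega$ for some $q\in Q$, and $\Dep(p)\subseteq\Dep(q)$. Symmetrically, $\Dep(q)\subseteq\Dep(p')$ for some $p'\in P$, and disjointness forces $p'=p$. Thus $\omega$ fixes no variable of $q$, and $p=q$. So $P\subseteq Q$, and likewise $Q\subseteq P$.
\end{proof}

Given $i$, call a prime \emph{small} if it has at most $i$ variables, and \emph{large} otherwise. The set $B_i(f)$ of \emph{blocks} of $f$ consists of the small members of $P(f)$ and, if there are any large members, their conjunction. Constants have no blocks, and every block $g$ satisfies $B_i(g)=\{g\}$.

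\begin{proposition}\label{prop:blocks}
Let $f=g_1\wedge\cdots\wedge g_m\neq0$, where the sets $\Dep(g_k)$ are pairwise disjoint and at most one has more than $i$ elements. Then
\begin{equation}\label{eq:union}
B_i(f)=B_i(g_1)\cup\cdots\cup B_i(g_m).
\end{equation}
In particular, $B_i(f)$ is the unique finest $\wedge_i$-decomposition of $f$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:prime} gives $P(f)=\bigcup_kP(g_k)$, and all large primes come from the same $g_k$.
\end{proof}

\section{\OBDDC{} and Its Canonical Subsets}

We recall the languages of \citet{LLY14}, and then describe their members directly.

\begin{definition}[\OBDDC{}]
An \OBDDC{} is a rooted directed acyclic graph $\G$ in which each vertex $v$ represents a function $\vartheta(v)$. Let $\Vars(v)$ be the set of variables labelling $v$ and its descendants. There are three kinds of vertices:
\begin{itemize}
\item A \emph{leaf} $\bot$ or $\top$ represents $0$ or $1$.
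\item A \emph{decision vertex} $\langle x,v_0,v_1\rangle$ represents $\vartheta(v_0)\diamond_x\vartheta(v_1)$. Its label $x$ precedes all of $\Vars(v_0)\cup\Vars(v_1)$.
\item A \emph{$\wedge$-vertex} represents the conjunction of its two or more children $w$, whose sets $\Vars(w)$ are non-empty and pairwise disjoint.
\end{itemize}
The graph represents the function of its root, and its size $|\G|$ counts edges.
\end{definition}

\begin{definition}[subsets of \OBDDC{}]\label{def:sub}
An \OBDDC{i} is an \OBDDC{} in which every $\wedge$-vertex has at most one child $w$ with $|\Vars(w)|>i$. It belongs to $\Lang_i$, that is, to \ROBDDC{i}, if in addition:
\begin{enumerate}
\item[(i)] distinct vertices differ in label or children, and $v_0\ne v_1$ at every decision vertex;
\item[(ii)] the finest $\wedge_i$-decomposition of $\vartheta(v)$ consists of the functions of the children if $v$ is a $\wedge$-vertex, and of $\vartheta(v)$ alone if $v$ is a decision vertex.\footnote{Lai et al.\ state Definition~\ref{def:dec} for formulas and count the variables that occur. This yields the same languages: the induction in Proposition~\ref{prop:canon} obtains $\Vars(v)=\Dep(\vartheta(v))$ before it uses (ii) at $v$.}
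\end{enumerate}
\end{definition}

Let $\D_i(f)$ be the graph whose vertices are the functions $g$ reached from the root $f$ by the following \emph{expansion rule}:
\begin{itemize}
\item if $g$ has no block, it is a leaf;
\item if $g$ has one block, it is the decision vertex $\langle x,g|_{x=0},g|_{x=1}\rangle$, where $x$ is its least variable;
\item if $g$ has several blocks, it is a $\wedge$-vertex with children $B_i(g)$.
\end{itemize}

\begin{proposition}\label{prop:canon}
Up to isomorphism, $\D_i(f)$ is the unique representation of $f$ in $\Lang_i$.
\end{proposition}

\begin{proof}
The set $\Dep$ shrinks along every edge, so $\D_i(f)$ is finite and acyclic. By induction, its vertex $g$ represents $g$ and has $\Vars(g)=\Dep(g)$. Hence $\D_i(f)\in\Lang_i$ by Proposition~\ref{prop:blocks}.

Conversely, visit the vertices of any member of $\Lang_i$, children first. Suppose that those already visited represent distinct functions and obey the expansion rule, and let $v$ be the next one. If $v$ is a decision vertex, its children represent distinct functions by (i). If $v$ is a $\wedge$-vertex, they represent non-constant functions on disjoint variables. In either case $\vartheta(v)$ depends on all of $\Vars(v)$, so (ii) and Proposition~\ref{prop:blocks} show that $v$ obeys the rule. A leaf obeys it trivially. An earlier vertex with the same function would therefore have the same label and children, contrary to (i). Thus $\vartheta$ is an isomorphism onto $\D_i(f)$, where $f$ is the function of the root.
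\end{proof}

\section{Space-Efficiency Analysis}

Write $\Lang_i\le_s\Lang_j$ if some polynomial $p$ satisfies $|\D_j(f)|\le p(|\D_i(f)|)$ for all $f$.

\begin{proposition}\label{prop:succ}
$\Lang_i\le_s\Lang_j$ iff $i\le j$.
\end{proposition}

First, we derive the simulation from a minimality property.

\begin{proposition}\label{prop:min}
If an \OBDDC{j} $\G$ represents $f$, then $\D_j(f)$ has no more decision vertices than $\G$, and $|\D_j(f)|\le2|\G|^2$.
\end{proposition}

\begin{proof}
Write $B(v)$ for $B_j(\vartheta(v))$, and let $S$ be the union of $B(v)$ over the vertices of $\G$. For each $g\in S$, choose a vertex $v$ that has $g$ as a block while none of its children does. This $v$ is not a leaf, and by Eq.~\eqref{eq:union} it is not a $\wedge$-vertex, so $v=\langle x,v_0,v_1\rangle$. Conditioning adds no variables to the blocks of $v$, so Eq.~\eqref{eq:union} also gives
\begin{equation}\label{eq:child}
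B(v_b)=\bigcup_{h\in B(v)}B_j(h|_{x=b})\qquad\text{whenever }\vartheta(v_b)\ne0.
\end{equation}
Some child of $v$ is non-zero. If $g$ did not depend on $x$, Eq.~\eqref{eq:child} would make it a block of that child. Hence \emph{$g$ is the unique block of $v$ that depends on $x$}, and $g\mapsto v$ injects $S$ into the decision vertices of $\G$.

It also follows that $x$ is the least variable of $g$, so the expansion rule gives $g$ the children $g|_{x=b}$. If $g|_{x=b}\ne0$, then $\vartheta(v_b)\ne0$, because conditioning leaves the other blocks unchanged. Eq.~\eqref{eq:child} then gives $B_j(g|_{x=b})\subseteq S$. So $S$ contains the blocks of $f$ and, with each $g$, the blocks of both children of $g$. By induction from the root, it contains the blocks of every vertex of $\D_j(f)$, and in particular every decision vertex.

Let $\D_j(f)$ have $d$ decision vertices, so that $d\le|\G|/2$. Each of its $\wedge$-vertices has only decision vertices as children, and hence is the root or a child of a decision vertex. Therefore $|\D_j(f)|\le2d+(2d+1)d\le2|\G|^2$.
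\end{proof}

For $i\le j$ the graph $\D_i(f)$ is an \OBDDC{j}, and so
\begin{equation}\label{eq:size}
|\D_j(f)|\le2|\D_i(f)|^2.
\end{equation}

Second, we separate the levels. Fix $i<j$. Divide the $(i+1)n$ variables following $x_n$ into consecutive groups of size $i+1$, let $T_k$ be the disjunction of the $k$th group, and put
\begin{equation}\label{eq:family}
F_n=\bigwedge_{1\le k\le n}(x_k\vee T_k).
\end{equation}
For use in the next section, we allow one more clause.

\begin{observation}\label{obs:sep}
Let $f=F_n\wedge q$, where $q$ is $1$ or a clause on $i+1$ or $i+2$ distinct variables that come after those of $F_n$.
\begin{enumerate}
\item[(a)] $f$ has an explicit \OBDDC{j} of size $O(n)$.
\item[(b)] The vertices of $\D_i(f)$ labelled $x_n$ are the functions $f|_\omega$ with $\omega$ an assignment to $x_1,\ldots,x_{n-1}$, and these $2^{n-1}$ functions are distinct.
\end{enumerate}
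\end{observation}

\begin{proof}
(a) A clause is represented by a chain of decision vertices. Let $t_k$ be the chain for $T_k$, and let $u_{n+1}$ be the chain for $q$, or $\top$ if $q=1$. Put $u_k=\langle x_k,\,t_k\wedge u_{k+1},\,u_{k+1}\rangle$, reading $t_n\wedge\top$ as $t_n$. Then $u_1$ represents $f$, and each $t_k$ has $i+1\le j$ variables.

(b) A non-constant clause is prime: just one assignment to its variables falsifies it, whereas several falsify a conjunction of two non-constant functions on disjoint variables. If $k\le n$ and $\omega$ assigns $x_1,\ldots,x_{k-1}$, then $f|_\omega$ is a conjunction of disjoint clauses, each with more than $i$ variables. It is therefore a single block, with least variable $x_k$. So every path from the root begins with decisions on $x_1,\ldots,x_n$. Finally, for $k<n$ and $\omega$ as in the statement, $f|_\omega$ depends on the variables of $T_k$ iff $\omega(x_k)=0$.
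\end{proof}

Thus $|\D_i(F_n)|\ge2^n$, while $|\D_j(F_n)|=O(n^2)$ by Proposition~\ref{prop:min}. Together with Eq.~\eqref{eq:size}, this proves Proposition~\ref{prop:succ}.

\section{Time-Efficiency Analysis}

An \emph{operation} $\OP$ relates inputs $(f_1,\ldots,f_m,\alpha)$ to admissible outputs, where the $f_k$ are functions and $\alpha$ is extra data, such as an assignment. An algorithm performs $\OP$ on $\Lang_i$ if it receives the $\D_i(f_k)$ and $\alpha$ and returns an admissible output whenever one exists. An output that is a function must be represented in $\Lang_i$. It may share vertices with the input, but each other vertex or edge costs at least one step. The proofs apply equally if outputs must be written in full.

\begin{definition}[rapidity; \citealp{LLY14}]
$\Lang_i\le_r^{\OP}\Lang_j$ means that, for every algorithm $\mathcal A$ performing $\OP$ on $\Lang_i$, some algorithm performs $\OP$ on $\Lang_j$ in time polynomial in $s+t$. Here $s$ is the size of the equivalent input in $\Lang_i$, and $t$ is the running time of $\mathcal A$ on that input.
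\end{definition}

The seven transformations are conditioning (CD), forgetting one variable or a set of variables (SFO, FO), and conjoining or disjoining two or any number of functions ($\wedge$BC, $\wedge$C, $\vee$BC, $\vee$C). Forgetting is existential quantification.

\begin{proposition}\label{prop:rapid}
If $i\le j$, then $\Lang_i\le_r^{\OP}\Lang_j$ for every operation $\OP$. If $i<j$, then $\Lang_j\not\le_r^{\OP}\Lang_i$ for each of the seven transformations.
\end{proposition}

We first give the translation, and then deduce both claims.

\subsection{One Translation for Both Directions}

We compute with sets of primes. To include the function $0$, put $P(0)=\bot$, with the conventions $\bot\cap A=A\cap\bot=A$ and $\bot\cup A=A\cup\bot=\bot\setminus A=\bot$.

\begin{observation}\label{obs:gcd}
Let $f_0\ne f_1$ be independent of $x$, and let $C=P(f_0)\cap P(f_1)$. Define $r_b$ by $P(r_b)=P(f_b)\setminus C$. Then $P(f_0\diamond_xf_1)=C\cup\{r_0\diamond_xr_1\}$.
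\end{observation}

\begin{proof}
The function $r=r_0\diamond_xr_1$ depends on $x$, shares no variable with a member of $C$, and satisfies $f_0\diamond_xf_1=r\wedge\bigwedge C$. If $r$ were not prime, one of its prime factors would be independent of $x$. That factor would lie in $P(r_b)=P(f_b)\setminus C$ for every $b$ with $f_b\neq0$, contradicting the definition of $C$.
\end{proof}

Algorithm~\ref{alg:convert} stores a prime $r$ with least variable $x$ as the table entry $(x,P(r|_{x=0}),P(r|_{x=1}))$, where the sets contain indices of earlier entries. The call $\mathit{entry}(x,A_0,A_1)$ returns the index of that triple, first appending it to the table if it is absent.

\begin{algorithm}[ht]
\caption{\Convert$(\G,i)$}\label{alg:convert}
\KwIn{an \OBDDC{} $\G$ representing $f$, and a bound $0\le i\le\infty$}
\KwOut{$\D_i(f)$}
\ForEach{vertex $v$ of $\G$, children first}{
  \uIf{$v$ is a leaf}{$A(v)\leftarrow\bot$ for the leaf $\bot$, and $A(v)\leftarrow\emptyset$ for the leaf $\top$\;}
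  \uElseIf{$v$ is a $\wedge$-vertex}{$A(v)\leftarrow$ the union of $A(w)$ over the children $w$ of $v$\;}
  \Else{
    let $v=\langle x,v_0,v_1\rangle$ and $C=A(v_0)\cap A(v_1)$\;
    \lIf{$A(v_0)=A(v_1)$}{$A(v)\leftarrow C$}
    \lElse{$A(v)\leftarrow C\cup\{\mathit{entry}(x,A(v_0)\setminus C,A(v_1)\setminus C)\}$}
  }
}
\KwRet the graph generated from $A(\mathit{root})$ by the expansion rule for $i$, storing each function $g$ as $P(g)$\;
\end{algorithm}

\begin{proposition}\label{prop:convert}
\Convert{} computes $\D_i(f)$ in time polynomial in $|\G|+|\D_i(f)|$.
\end{proposition}

\begin{proof}
The loop maintains two invariants: $A(v)=P(\vartheta(v))$, and distinct entries denote distinct primes. The first is preserved by Proposition~\ref{prop:prime} and Observation~\ref{obs:gcd}. The second is preserved because a prime and its triple determine each other. Each decision vertex adds at most one entry, so every set has at most $|\G|$ elements and the loop takes polynomial time. With each entry $(x,A_0,A_1)$ we record its variables, namely $x$ and those of the entries in $A_0$ and $A_1$.

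The last line needs no further entries. Indeed, suppose that a function is stored as a non-empty set $A$ of entries. Its blocks are the singletons of the small entries in $A$ and, if non-empty, the set of the large ones. Its least variable $x$ belongs to exactly one entry $e=(x,A_0,A_1)$ of $A$, and conditioning on $x=b$ gives
\[
(A\setminus\{e\})\cup A_b .
\]
Two functions are equal iff they are stored as the same set, or both as $\bot$. A graph search therefore expands each vertex of $\D_i(f)$ once, and each expansion or comparison takes time polynomial in $|\G|$.
\end{proof}

\subsection{Rapidity Evaluation}

\begin{proof}[Proof of Proposition~\ref{prop:rapid}]
Let $i\le j$, and let $\mathcal A$ perform $\OP$ on $\Lang_i$. Given an input in $\Lang_j$, convert it to $\Lang_i$, run $\mathcal A$, and convert the result to $\Lang_j$ if it is a function. All $\Lang_i$-diagrams involved have size at most $s+t$. By Eq.~\eqref{eq:size}, their equivalents in $\Lang_j$ have size at most $2(s+t)^2$. The first claim now follows from Proposition~\ref{prop:convert}.

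For the second claim, fix $i<j$. Let $K$ be the disjunction of the $i+1$ variables following those of $F_n$, let $z$ be the next variable, and put
\[
g=F_n\wedge(K\vee z),\qquad h=F_n\wedge(K\vee\neg z).
\]
Then
\[
g|_{z=0}=g\wedge h=F_n\wedge K,\qquad \exists z.\,g=g\vee h=F_n .
\]
So each of the seven transformations has an instance $I_n$ whose function arguments are $g$, or $g$ and $h$, and whose result is $F_n\wedge K$ or $F_n$. Observation~\ref{obs:sep} applies to all four functions.

In $\Lang_j$, their diagrams can be built in time polynomial in $n$, by Observation~\ref{obs:sep}(a) and Propositions~\ref{prop:min} and~\ref{prop:convert}. Consider the algorithm that reads $n$ off the number of variables in its first argument and tests whether its input is $I_n$. It compares diagrams by running the loop of \Convert{} on them with a common table. If the test succeeds, it outputs the known result, and otherwise it uses truth tables. This algorithm performs $\OP$ on $\Lang_j$, and on $I_n$ both its input size and its running time are polynomial in $n$.

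In $\Lang_i$, Observation~\ref{obs:sep}(b) shows that the result has $2^{n-1}$ vertices labelled $x_n$, none of which depends on $z$. It also shows that every vertex labelled $x_n$ in $\D_i(g)$ or $\D_i(h)$ does depend on $z$. Hence every algorithm performing $\OP$ on $\Lang_i$ creates at least $2^{n-1}$ new vertices on $I_n$.
\end{proof}

\section{Related Work}

The proof draws on three lines of earlier work.

First, the languages, the notion of rapidity and the theorem are due to \citet{LLY14}, and the level $i=1$ goes back to \citet{LLW13}. We keep their plan of converting, operating and converting back, and their method of counting new vertices. Eq.~\eqref{eq:family} is their interleaved family with clauses in place of parity constraints. Observation~\ref{obs:gcd} is what their three extraction routines amount to once the bound is removed. The journal version \citep{LLY17} adds languages that respect a tree of variables. We treat neither those languages nor the tractability table, and our comparison of proof steps refers to the 2014 text.

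Second, Proposition~\ref{prop:prime} is the finest splitting theorem of \citet{Parikh99}, stated for functions. \citet{BD97} compute disjoint decompositions of a more general kind from a BDD. Observation~\ref{obs:gcd} is also the Boolean counterpart of splitting a polynomial of degree one in $x$ into its content and its irreducible primitive part. The table of triples is the usual unique table of BDD packages, and the last line of \Convert{} is modelled on the subset construction of \citet{RS59}.

Last, identifying vertices with subfunctions is the standard route to canonicity and minimality for ROBDD \citep{Bryant86,SW93}, and \citet{CCMMV26} follow it for tree decision diagrams. Proposition~\ref{prop:min} adapts this idea by using blocks of subfunctions. For \OBDDC{} without a bound, \citet{CR25} develop a fooling-set method for lower bounds and also give an exponential separation from OBDD.

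\section{Conclusions}

For a fixed variable order, we have reproved the canonicity, succinctness and rapidity results for \ROBDDC{i} at all levels $0\le i\le\infty$. The simplification comes from one fact: in an \OBDDC{i}, a $\wedge$-vertex has no block beyond those of its children, and a decision vertex has at most one. This bounds the size of the canonical diagram before any algorithm is considered, so a single translation, polynomial in its input and output, suffices. By Propositions~\ref{prop:min} and~\ref{prop:convert}, that translation also meets the polynomial guarantees of both original algorithms. It brings an \OBDDC{i} into canonical form in polynomial time, and it descends the hierarchy in time polynomial in the size of the output.

\end{document}
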